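# Causality Forces Content: When Autoencoder Loss Alone Guarantees Zero-Shot Voice Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Voice converters are routinely trained to reconstruct each speaker and are then used to convert between speakers, a task the loss never examines. Existing theory does not explain when such training must preserve what was said. We answer this question for speech with Markov content. Suppose the encoder and decoder are causal with finite receptive fields, and the loss is reconstruction error plus code length under a prior shared by all speakers. Under generic conditions on the content chain, we prove that every model close to the entropy bound performs nearly ideal conversion. The code and the prior are arbitrary, and no text, parallel data or bottleneck tuning is needed. The result covers both transcribable speech and hidden Markov speech with overlapping emissions. For transcribable speech it is sharp. One frame of lookahead, or unbounded memory, in either network admits exact minimizers that change the content. With receptive field $m$, the excess loss that can be tolerated is $\rho^{m+o(m)}$, for an explicit transport constant $\rho$ of the content chain. We also bound the content error on unseen speakers in terms of the number of training speakers.

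## 1. Introduction

A voice converter should change who is speaking and keep what is said. Without transcripts or parallel recordings, the second requirement is the harder one to enforce, because nothing in the data states which sound of one speaker corresponds to which sound of another.

Qian et al. (2019) proposed that an autoencoder can meet both requirements. Their system, AutoVC, hands the speaker's identity to the decoder and narrows the code until only content fits through. Their theorem asserts that *some* encoder and decoder reconstruct well and convert ideally. Training, however, may return any pair with a small loss.

Three gaps separate that assertion from a guarantee. First, a code can be lossless and independent of the speaker while each speaker uses it with a different meaning, so that conversion produces fluent speech with the wrong words. Second, training never reaches an exact optimum. Third, zero-shot conversion concerns speakers who never appeared in training. Is there an architecture for which a small autoencoder loss *forces* correct conversion?

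We show that there is, and that the deciding feature is how the networks use time. A causal network with a finite receptive field forgets its input after a fixed number of frames. A Markov chain with distinct transition rows cannot be made to forget its state by any fixed deadline. The converted content must therefore take its long-term memory from the source content, and we prove that this forces the two to be equal.

Thms. 1 and 2 make this quantitative for every autoencoder of this form. Thm. 3 shows that causality and finite memory are needed in both networks, and that the exponent in Thm. 1 is exact. Thm. 4 gives the zero-shot bound.

## 2. Related Works

Bottleneck arguments for speech were introduced by Qian et al. (2019) and extended to several codes by Qian et al. (2020). Torres et al. (2026) find experimentally that a bottleneck alone disentangles little. The closest guarantee we know is that of Wang et al. (2025) for diffusion models. Given only the style, they prove information-theoretic disentanglement and show by example that it does not imply correct conversion. They obtain conversion from paired views or from a linear subspace model. Other positive results use paired data (von Kügelgen et al., 2021) or auxiliary labels (Shrestha & Fu, 2024). Some structure is unavoidable (Hyvärinen & Pajunen, 1999; Locatello et al., 2019).

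Temporal structure identifies hidden Markov models within their own model class (Allman et al., 2009). It also underlies results on nonlinear ICA (Hälvä & Hyvärinen, 2020) and unsupervised speech recognition (Wang et al., 2023). Chen et al. (2024) consider finite causal windows, as we do. They assume smooth densities, a code of the true dimension with conditionally independent coordinates, and an exact fit. They recover the latent process up to coordinatewise transformations that may depend on context. Conversion needs that remaining ambiguity removed, and we place no condition on the code or its prior. Converters without lookahead are already built for their low latency (Li et al., 2026).

The contrast between rigid one-sided codes and flexible two-sided codes is classical in symbolic dynamics (Hedlund, 1969; Boyle et al., 1990; see also Ashley et al., 1997). It is the exact, deterministic, finite-alphabet precursor of our results. Other borrowed tools are credited where they are used.

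## 3. Causal Style Transfer Autoencoder

We write $X_{s:t}=(X_s,\dots,X_t)$. A window that extends past an end of the utterance is cut off there. All spaces are standard Borel. We use $\mathrm{TV}$ for total variation distance and $h(\mu,\nu)=\|\sqrt{d\mu}-\sqrt{d\nu}\|_2$ for Hellinger distance, so that $\mathrm{TV}\le h$, $h^2\le 2\,\mathrm{TV}$ and $h^2\le \mathrm{KL}$.

### 3.1. Problem Formulation

The content $Z_1,Z_2,\dots$ is a stationary irreducible Markov chain on $k\ge2$ states, independent of the speaker. Its transition matrix is $P$, with rows $P_z$, and its stationary law is $\pi$. A *symmetry* is a permutation $\psi\ne\mathrm{id}$ with $P(\psi z,\psi z')=P(z,z')$ for all $z,z'$.

Given the content, speaker $u$ produces independent frames
$$X_t\sim p_u(\cdot\mid Z_{t-w:t}).$$
The emission law $p_u$ is arbitrary, and $w\ge 0$ allows for coarticulation. The learner knows none of $k$, $P$ and $p_u$, and never observes $Z$.

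Let $Y$ be the result of converting $X$ to speaker $v$. Following Qian et al. (2019, Eq. 2), we call the conversion *ideal* if $Y$, given the source content, is distributed as $v$ uttering that content. The deviation over $n$ frames is
$$\mathcal E_n=\mathbb E\,\mathrm{TV}\Big(\mathrm{Law}(Y_{1:n}\mid Z_{1:n}),\ \textstyle\prod_{t\le n}p_v(\cdot\mid Z_{t-w:t})\Big).$$

### 3.2. The Autoencoder Framework

A *causal convolutional autoencoder* has an encoder and a decoder of the form
$$e_u(c\mid x)=\prod_t e_u(c_t\mid x_{t-a:t}),\qquad q_u(x\mid c)=\prod_t q_u(x_t\mid c_{t-b:t}).$$
Its *receptive field* is $m=a+b$. The factors are arbitrary probability kernels, possibly deterministic, that depend on $t$ only through the window they receive. The code space is arbitrary. As in AutoVC, both networks receive the speaker embedding, which the subscript records.

**Conversion:** Draw $C\sim e_u(\cdot\mid X)$ and then $Y\sim q_v(\cdot\mid C)$. This applies to utterances of any length.

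**Training:** Training uses segments of $T$ frames. Let $\mu_u$ be the law of $X_{1:T}$, and let $R$ be any learned prior on $C_{1:T}$, shared by all speakers. The loss is the average over speakers of
$$L_u=\mathbb E[-\log q_u(X\mid C)]+\mathbb E\,\mathrm{KL}\big(e_u(\cdot\mid X)\,\|\,R\big).\tag{1}$$
The first term is the reconstruction error, which is squared error for a Gaussian decoder. The second is the code length. Thus (1) is the usual rate-distortion, or variational, autoencoder loss. It charges for the width of the bottleneck, which AutoVC sets by hand.

Put $J_u(dx,dc)=\mu_u(dx)e_u(dc\mid x)$ and $G_u(dx,dc)=R(dc)q_u(dx\mid c)$. The *excess loss* over the entropy is
$$\Delta_u=L_u-H(\mu_u)=\mathrm{KL}(J_u\|G_u).$$
We take the last expression as the definition when the terms of (1) are not separately finite, as with invertible networks. In the setting of Qian et al., perfect reconstruction through a bottleneck of $H(\mu_u)+\Delta$ nats has excess loss $\Delta$ under the uniform prior. Note that $\Delta_u$ is measured per segment and is not divided by $T$.

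### 3.3. Why must it work?

We begin with speech that can be transcribed. Let $\varphi_u$ be any recognizer, and let $\eta_u$ be the probability that $\varphi_u(X_{t-w:t})\ne Z_t$ for some $t\le T$. Recognizers appear only in the analysis. The content of the converted speech is $Z'_t=\varphi_v(Y_{t-w:t})$.

For a metric $d$ on the states, let $W_d$ be the corresponding Wasserstein-1 distance. Define the *persistence* of the content chain by
$$\rho=\sup_d\ \min_{z\ne z'}\frac{W_d(P_z,P_{z'})}{d(z,z')}.\tag{2}$$
The ratio is the one in the coarse Ricci curvature of Ollivier (2009), but here we seek a metric that contracts as little as possible. We have $\min_{z\neq z'}\mathrm{TV}(P_z,P_{z'})\le\rho\le\max_{z,z'}\mathrm{TV}(P_z,P_{z'})$, and $\rho>0$ exactly when the rows of $P$ are distinct.

**Theorem 1.** *Assume:*

1. *$P$ has distinct rows and no symmetry.*
2. *The autoencoder is causal convolutional, and $T\ge 2m+4w+3$.*

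*For every $r\in(0,\rho)$ there is a constant $K$, depending only on $P,w,r$, such that the following holds for all speakers $u,v$. With $\varepsilon=\Delta_u+\Delta_v+\eta_u+\eta_v$, for all $t,n\ge1$,*
$$\Pr(Z'_t\ne Z_t)\le K r^{-m}\varepsilon,\qquad \mathcal E_n\le Kn\big(\sqrt\varepsilon+r^{-m}\varepsilon\big).$$

The constant does not depend on the speakers, the dimension of the frames, the width of the code or the prior. The case $\varepsilon=0$ extends to continuous content such as prosody (Appendix B).

In a standard hidden Markov model, the emissions overlap and no recognizer has small $\eta_u$. The next theorem needs no recognizer.

**Theorem 2.** *Let $w=0$, and assume:*

1. *$P$ is invertible and has no symmetry.*
2. *The $k$ laws $p_u(\cdot\mid z)$ are linearly independent, and so are the $k$ laws $p_v(\cdot\mid z)$.*
3. *The source emissions overlap: $\int\min_z p_u(x\mid z)\,dx>0$.*
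4. *The autoencoder is causal convolutional, and $T\ge2m+3$.*

*There is a constant $K$, depending only on $P,p_u,p_v$, such that for all $n$,*
$$\mathcal E_n\le nK^{m+1}\sqrt{\Delta_u+\Delta_v}.$$

These bounds are useful only if a small excess loss is attainable. The following result shows that it is.

**Proposition 1.** *Some causal convolutional autoencoder has $\Delta_u=0$ for all speakers in each of these cases:*

1. *All $\eta_u=0$, and $a,b\ge w$.*
2. *$w=0$, and between any two speakers some channel converts one-frame utterances ideally.*

In case 1 under the assumptions of Thm. 1, and in case 2 under those of Thm. 2, **every global minimizer of the autoencoder loss is an ideal converter** between the training speakers. Case 2 asks only that ideal conversion be possible.

The proofs are in the appendix, and the idea is clearest when $\varepsilon=0$. Converting $u$ to $v$ and converting $v$ to $u$ then produce the same joint law of $(Z,X,C,Y,Z')$, and we can read this law in both directions.

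Read from $v$ to $u$, the chain $Z'$ generates everything else causally. So, given the entire joint past, $Z'_{t+1}$ has law $P_{Z'_t}$.

Read from $u$ to $v$, the value $Z'_t$ is a function of a bounded window of content and noise. Run the system twice, with histories that are independent given $Z_t$, and with the same content and noise after time $t$. After a bounded number of frames, the two values of $Z'$ agree with certainty. But if they agree with certainty at time $s+1$, their transition rows at time $s$ were equal, so they already agreed at time $s$. Going back to time $t$ shows that $Z'_t$ is a function of $Z_t$ alone. That function must preserve $P$, so it is the identity.

## 4. Architecture Requirements

Each restriction in Thm. 1 is needed, even for two perfectly transcribable speakers.

**Theorem 3.** *Assume that $P$ has positive entries, $w=0$ and $T\ge3$. Let each of $u,v$ have nonatomic emission laws carried by $k$ disjoint sets, so that $\eta_u=\eta_v=0$.*

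1. *(Receptive field.) For each $r\in(\rho,1)$ there are $\kappa,K>0$, depending only on $P$ and $r$, such that for every $m\ge2$ some causal convolutional autoencoder has*
$$\Delta_u+\Delta_v\le KT^2r^m,\qquad \Pr(Z'_t\ne Z_t)\ge\kappa\quad\text{for all }t\ge2.$$
2. *(Memory.) Let either one of the networks see its entire past input, while the other remains causal convolutional. Then some autoencoder has $\Delta_u=\Delta_v=0$ and $Z'$ independent of $Z$.*
3. *(Lookahead.) Let either one of the networks see the window $t-1:t+1$, while the other remains causal convolutional. Then some autoencoder has $\Delta_u=\Delta_v=0$ and $\Pr(Z'_t\neq Z_t)\ge\kappa'$ for $1<t<T$, where $\kappa'>0$ depends only on $P$.*
4. *(Content chain.) If $P$ has a symmetry or two equal rows, some causal convolutional autoencoder has $\Delta_u=\Delta_v=0$ and positive content error.*

Thm. 1 and part 1 locate a threshold. Let $P$ be positive, with distinct rows and no symmetry, and let $T\ge 2m+3$ grow polynomially in $m$. An excess loss of $r^m$ forces the content error to zero if $r<\rho$, and does not if $r>\rho$.

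For example, suppose the content is redrawn from $\pi$ with probability $\alpha$ at each frame and is otherwise held. Then $\rho=1-\alpha$, and the tolerable excess loss is roughly $e^{-\alpha m}$ for small $\alpha$. It is exponentially small in the number of phones that fit in the receptive field.

AutoVC has a bidirectional recurrent encoder and a recurrent decoder. Parts 2 and 3 show that, for unrestricted networks with this access to time, the value of the loss cannot certify conversion. Their success in practice must also depend on the parametrization or the optimizer.

## 5. Zero-Shot Conversion

Thm. 1 bounds an error between two speakers by quantities that each involve one speaker. Zero-shot conversion therefore reduces to ordinary generalization.

Let $\mathcal H$ be a finite class of causal convolutional autoencoders with receptive field $m$, each including its prior. Each member is defined on all speakers through a fixed speaker embedding. Draw $N$ speakers independently from a population, record one segment from each, and select the member with the smallest empirical loss (1).

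**Theorem 4.** *Under the assumptions of Thm. 1, convert between two new speakers from the same population. Averaging over these speakers and the training set, for every $t$,*
$$\Pr(Z'_t\ne Z_t)\le 2Kr^{-m}\Big(\min_{\theta\in\mathcal H}\mathbb E\,\Delta_U(\theta)+\frac{2\log|\mathcal H|}{N}+\mathbb E\,\eta_U\Big).$$

If speech is transcribable and the class contains an exact model, the zero-shot content error is $O(\log|\mathcal H|/N)$. No two training speakers need to utter the same sentence.

## 6. Conclusion

For Markov content, autoencoder loss forces ideal voice conversion once both networks are causal and have finite memory. For transcribable speech, neither condition can be dropped from either network, and the persistence $\rho$ gives the exact exponential cost of a longer receptive field.

The results assume that speakers share one content law, and they do not say whether gradient descent reaches a small loss. The base $K$ in Thm. 2 is not claimed to be sharp. Emissions that are neither nearly disjoint nor commonly overlapping remain open.

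## Appendix: Proving Thms. 1–4

### A. Three Lemmas

Write $O_t=(X_t,C_t,Y_t)$ and $h_u=h(J_u,G_u)\le\sqrt{\Delta_u}$. We compare two laws.

- The *forward law* $\mathbb P$ draws the chain $Z$, then $X$ from $p_u$, $C$ from $e_u$ and $Y$ from $q_v$.
- The *reverse law* $\mathbb Q$ draws a stationary $P$-chain $Z'$, then $Y$ from $p_v$, $C$ from $e_v$ and $X$ from $q_u$.

When recognizers are in use, $Z'$ is the transcription of $Y$ under $\mathbb P$, and $Z$ is the transcription of $X$ under $\mathbb Q$.

**Lemma 1.** *As laws of $O_{1:T}$, $h(\mathbb P,\mathbb Q)\le h_u+h_v$. As laws of $(Z,O,Z')_{1:T}$,*
$$h^2(\mathbb P,\mathbb Q)\le6(h_u^2+h_v^2+\eta_u+\eta_v)\le6\varepsilon.$$

*Proof.* Let $\mathbb S=R(dc)q_u(dx\mid c)q_v(dy\mid c)$. Appending $Y\sim q_v(\cdot\mid C)$ turns $J_u$ into $\mathbb P$ and $G_u$ into $\mathbb S$, so $h(\mathbb P,\mathbb S)\le h_u$. Likewise $h(\mathbb Q,\mathbb S)\le h_v$.

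Appending the transcriptions of both $X$ and $Y$ leaves these distances unchanged. Replacing the transcription of $X$ by the true $Z$ moves $\mathbb P$ by at most $\eta_u$ in total variation, hence by at most $\sqrt{2\eta_u}$ in $h$. The same holds for $\mathbb Q$ with $\eta_v$. Apply the triangle inequality and Cauchy–Schwarz. ∎

**Lemma 2.** *Let $\mu,\nu$ be laws of a pair $(A,B)$. For any version of $\nu(\cdot\mid A)$,*
$$\mathbb E_\mu h^2\big(\mu(\cdot|A),\nu(\cdot|A)\big)\le4h^2(\mu,\nu),\qquad \mathbb E_\mu \mathrm{TV}\big(\mu(\cdot|A),\nu(\cdot|A)\big)\le2\,\mathrm{TV}(\mu,\nu).$$
*If $\Phi$ is bounded and $g(A)$ is a bounded version of $\mathbb E_\nu[\Phi\mid A]$, then*
$$\mathbb E_\mu\big|\mathbb E_\mu[\Phi\mid A]-g\big|\le2\sup|\Phi-g|\cdot\mathrm{TV}(\mu,\nu).$$

*Proof.* Let $\nu'=\mu_A\otimes\nu(\cdot\mid A)$. The first two left-hand sides are $h^2(\mu,\nu')$ and $\mathrm{TV}(\mu,\nu')$. In either metric, the distance from $\nu'$ to $\nu$ equals the distance between the $A$-marginals. The triangle inequality gives both bounds.

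For the last bound, let $s(A)$ be the sign of $\mathbb E_\mu[\Phi\mid A]-g$. The left-hand side is $\mathbb E_\mu[s(\Phi-g)]$, whereas $\mathbb E_\nu[s(\Phi-g)]=0$. ∎

**Lemma 3.** *Suppose that for every $t\le m+w+1$, the $\mathbb P$-law of $(Z_{t-w:t},O_{1:t})$ and the $\mathbb Q$-law of $(Z'_{t-w:t},O_{1:t})$ are within $\tau$ in total variation. Then $\mathcal E_n\le2n\tau$ for all $n$.*

*Proof.* Let $\lambda_t$ be the $\mathbb P$-law of $Y_t$ given $O_{1:t-1}$ and all of $Z$. It depends only on $Z_{t-w:t}$, $X_{t-a:t-1}$ and $C_{t-b:t-1}$. Under $\mathbb Q$, the law of $Y_t$ given $O_{1:t-1}$ and $Z'_{t-w:t}$ is $p_v(\cdot\mid Z'_{t-w:t})$, by causality. Lemma 2 gives
$$\mathbb E_{\mathbb P}\mathrm{TV}\big(\lambda_t,p_v(\cdot\mid Z_{t-w:t})\big)\le2\tau\qquad(t\le m+w+1).$$
For $t\ge m+w+1$ none of the windows involved is cut, so the left-hand side is constant in $t$. The bound therefore holds for all $t$. By convexity it also holds for the law of $Y_t$ given $(Z,Y_{1:t-1})$. The chain rule for total variation completes the proof. ∎

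### B. Proof of Thm. 1

Set $M=m+2w+1$, so that $T\ge2M+1$. Let $\mathcal F_s$ be generated by $(Z,O,Z')_{1:s}$.

**Step 1: the converted content is nearly Markov given the joint past.** Under $\mathbb Q$, every variable up to time $s$ is a function of $Z'_{1:s}$ and of noise independent of $Z'$. Hence $\mathbb Q(Z'_{s+1}\in\cdot\mid\mathcal F_s)=P_{Z'_s}$. Put
$$\nu_s=\mathbb P(Z'_{s+1}\in\cdot\mid\mathcal F_s),\qquad g_s=\mathrm{TV}(\nu_s,P_{Z'_s}).$$
Lemmas 1 and 2 give
$$\mathbb E_{\mathbb P}\,g_s^2\le24\varepsilon\qquad(s<T).\tag{3}$$

**Step 2: it is nearly a function of the current source content.** By (2), there are $\theta>0$ and a metric $d$ with
$$W_d(P_z,P_{z'})\ge(r+\theta)\,d(z,z')\quad\text{for all }z,z'.$$
Scale $d$ to be at least 1 off the diagonal, and let $d_{\max}$ be its maximum.

Realize $\mathbb P$ with independent uniform variables, one for each transition, emission, encoding and decoding. Fix $t\le M+1$ and build two copies of $\mathbb P$, marking the second with a bar. Up to time $t$ they share $Z_t$ and are conditionally independent given it. After time $t$ they use the same uniform variables.

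The contents of the copies then agree from time $t$ on. Their frames agree from $t+w+1$, their codes from $t+w+a+1$, and their outputs from $t+w+m+1$. Thus $Z'_{t+M}=\bar Z'_{t+M}$.

Let $d_s=d(Z'_s,\bar Z'_s)$. For $t\le s<t+M$, given both pasts, $(Z'_{s+1},\bar Z'_{s+1})$ is a coupling of $\nu_s$ and $\bar\nu_s$. Therefore
$$\mathbb E[d_{s+1}\mid\mathcal F_s,\bar{\mathcal F}_s]\ge W_d(\nu_s,\bar\nu_s)\ge(r+\theta)d_s-d_{\max}(g_s+\bar g_s).$$
If $d_s\ge1$, the arithmetic–geometric mean inequality gives $d_{\max}(g_s+\bar g_s)\le\theta d_s+d_{\max}^2(g_s^2+\bar g_s^2)/(2\theta)$. Hence
$$\mathbb E[d_{s+1}\mid\mathcal F_s,\bar{\mathcal F}_s]\ge r\,d_s-\frac{d_{\max}^2}{2\theta}(g_s^2+\bar g_s^2).$$
This also holds, trivially, if $d_s=0$. By (3),
$$\mathbb E d_{s+1}\ge r\,\mathbb E d_s-24d_{\max}^2\varepsilon/\theta.$$
Iterating back from $d_{t+M}=0$ yields
$$\mathbb Ed_t\le\beta:=\frac{24d_{\max}^2}{\theta(1-r)}\,r^{-M}\varepsilon.$$

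Let $\psi_t(z)$ be the most likely value of $Z'_t$ given $Z_t=z$, with ties broken in a fixed order. By conditional independence of the copies,
$$\mathbb P\big(Z'_t\ne\psi_t(Z_t)\big)\le1-\mathbb E\sum_j\mathbb P(Z'_t=j\mid Z_t)^2=\Pr(Z'_t\ne\bar Z'_t)\le\beta.\tag{4}$$

**Step 3: that function is the identity.** Let $\pi\otimes P$ denote the law of $(Z_1,Z_2)$. By Lemma 1, for $t\le M$ the $\mathbb P$-law of $(Z'_t,Z'_{t+1})$ is within $\sqrt{6\varepsilon}$ of $\pi\otimes P$. By (4), the image of $\pi\otimes P$ under $(\psi_t,\psi_{t+1})$ is then within $2\beta+\sqrt{6\varepsilon}$ of $\pi\otimes P$.

There are finitely many pairs of maps, so the nonzero values of this distance have a minimum $c(P)>0$. If $2\beta+\sqrt{6\varepsilon}\ge c(P)$, then $r^{-m}\varepsilon$ is bounded below in terms of $P,w,r$, and the theorem holds by enlarging $K$.

Otherwise each pair $(\psi_t,\psi_{t+1})$ preserves $\pi\otimes P$. Since $\pi>0$, the maps are permutations that preserve $\pi$, and
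$$P(\psi_tz,\psi_{t+1}z')=P(z,z')\qquad(t\le M).\tag{5}$$
For $t\ge M$ no window feeding $Z'_t$ is cut, so the law of $(Z_t,Z'_t)$ does not depend on $t$. Hence $\psi_M=\psi_{M+1}$. By (5) and the absence of symmetries, this map is the identity. If $\psi_{t+1}=\mathrm{id}$, then (5) says that $P_{\psi_tz}=P_z$, so $\psi_t=\mathrm{id}$ because the rows are distinct. Thus $\mathbb P(Z'_t\ne Z_t)\le\beta$ for $t\le M$, and therefore for all $t$.

Finally, the hypothesis of Lemma 3 holds with $\tau=\sqrt{6\varepsilon}+(w+1)\beta$. This gives the bound on $\mathcal E_n$. ∎

The loss entered only through Lemma 1. Thm. 1 therefore also holds with $h_u^2,h_v^2$ in place of $\Delta_u,\Delta_v$.

**Continuous content.** Let $Z$ be a stationary Markov process on any standard Borel space. Assume that $z\mapsto P_z$ is injective, and that any $\psi$ for which $(\psi,\psi)$ preserves $\pi\otimes P$ is almost surely the identity. Then $\varepsilon=0$ still implies $Z'=Z$ almost surely and $\mathcal E_n=0$.

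Indeed, $\mathbb P=\mathbb Q$ on $T$ frames. In the coupling of Step 2, almost sure agreement at time $s+1$ gives $P_{Z'_s}=P_{\bar Z'_s}$, and hence agreement at time $s$. So $Z'_t=\psi_t(Z_t)$ for $t\le M+1$, and $\psi_M=\psi_{M+1}=\mathrm{id}$ as before. Both $Z$ and $Z'$ are Markov with kernel $P$ relative to $(\mathcal F_t)$. So $Z'_{t+1}=Z_{t+1}$ implies $P_{Z'_t}=P_{Z_t}$, which handles $t<M$. Lemma 3 applies with $\tau=0$.

### C. Proof of Thm. 2

Put $\delta=h_u+h_v$, and now let $\mathcal F_t$ be generated by $O_{1:t}$ alone. Norms are Euclidean for vectors and operator norms for matrices. Write $V\approx V'$ when $\mathbb E_{\mathbb P}\|V-V'\|\le K^{m+1}\delta$. Here $K$ depends only on $P,p_u,p_v$, and may be enlarged finitely many times.

Let the row vector $\alpha_t$ be the posterior of the content at time $t$ given $X_{1:t}$, under the model of speaker $u$. Define $\beta_t$ in the same way from $Y_{1:t}$ and speaker $v$. On null sets, take arbitrary probability vectors. By causality,
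$$\alpha_t=\mathbb P(Z_t=\cdot\mid\mathcal F_t),\qquad\beta_t=\mathbb Q(Z'_t=\cdot\mid\mathcal F_t).$$

**Step 1: the two posteriors are linearly related.** Linear independence provides bounded functions $f=(f_1,\dots,f_k)$ with $\int f_j\,dp_v(\cdot\mid z)=\mathbf 1\{j=z\}$. Replacing $f_k$ by $1-\sum_{j<k}f_j$, we may assume that $\sum_jf_j=1$.

Under $\mathbb P$, the output $Y_{t+m+1}$ is generated from frames and noise after time $t$. Let $B$ be the matrix with rows $\mathbb E_{\mathbb P}[f(Y_{t+m+1})\mid Z_t=z]$, which does not depend on $t$. Then
$$\mathbb E_{\mathbb P}[f(Y_{t+m+1})\mid\mathcal F_t]=\alpha_tB,\qquad \mathbb E_{\mathbb Q}[f(Y_{t+m+1})\mid\mathcal F_t]=\beta_tP^{m+1}.$$
The matrix $A=BP^{-(m+1)}$ has row sums 1 and norm at most $K^{m+1}$. Since $T\ge2m+3$, Lemmas 1 and 2 give
$$\beta_t\approx\alpha_tA\qquad(t\le m+2).\tag{6}$$

**Step 2: compare one-step updates.** Fix $t=m+1$. Let $\Pi_j$ be the coordinate projection onto $j$. Let $\Lambda_j$ be the random diagonal matrix with entries
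$$\Lambda_j(z)=\int f_j(y)\,q_v(dy\mid C_{t+1-b:t},c)\,e_u(dc\mid X_{t+1-a:t},x)\,p_u(dx\mid z).$$
Then $\sum_j\Lambda_j=I$. Because $t=m+1$, each $\Lambda_j$ is a function of $X_{2:t}$ and the encoder's noise, and does not involve $X_1$. The tower property gives
$$\mathbb E_{\mathbb P}[f_j(Y_{t+1})\alpha_{t+1}\mid\mathcal F_t]=\alpha_tP\Lambda_j,\qquad\mathbb E_{\mathbb Q}[f_j(Y_{t+1})\beta_{t+1}\mid\mathcal F_t]=\beta_tP\Pi_j.$$
Apply Lemma 2 to $f_j(Y_{t+1})\beta_{t+1}$, and use (6) at times $t$ and $t+1$. This yields
$$\alpha_t(P\Lambda_jA-AP\Pi_j)\approx0.\tag{7}$$
Summing over $j$ also gives $\alpha_t(PA-AP)\approx0$.

**Step 3: remove $\alpha_t$.** Let $D(x)=\mathrm{diag}(p_u(x\mid z))_z$, with densities taken relative to a common dominating measure $dx$. Let $F$ be a matrix-valued function of $X_{2:t}$ and the encoder's noise $\xi$. The matrix form of the filter (see, e.g., Hsu et al., 2012) gives
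$$\mathbb E_{\mathbb P}\|\alpha_tF\|=\mathbb E_\xi\int\|\pi D(x_1)PD(x_2)\cdots PD(x_t)F\|\,dx_{1:t}.$$
By linear independence and $\pi>0$, the map $F'\mapsto\int\|\pi D(x)F'\|\,dx$ is a norm on matrices. It is therefore at least $c\|F'\|$ for some $c>0$. Also,
$$\|PD(x)F'\|\ge\|P^{-1}\|^{-1}\min_zp_u(x\mid z)\,\|F'\|.$$
Let $\omega>0$ be the overlap in assumption 3. Integrating over $x_1$ first, we obtain
$$\mathbb E_{\mathbb P}\|\alpha_tF\|\ge c\,\big(\omega/\|P^{-1}\|\big)^m\inf\|F\|.$$

Apply this to (7) and to its sum over $j$. With $\tau=K^{m+1}\delta$, we find that $\|PA-AP\|\le\tau$ and that there are deterministic diagonal matrices $\Lambda_j^*$ with $\|P\Lambda^*_jA-AP\Pi_j\|\le\tau$. After enlarging $K$,
$$\|\Lambda^*_jA-A\Pi_j\|\le\tau\qquad\text{for all }j.\tag{8}$$

**Step 4: $A$ is close to the identity.** For $l\ne j$, the entries of (8) give $|A_{ij}|\,|\Lambda_j^*(i)-1|\le\tau$ and $|A_{il}|\,|\Lambda^*_j(i)|\le\tau$. Hence $\min(|A_{ij}|,|A_{il}|)\le2\tau$. Each row of $A$ thus has at most one entry exceeding $2\tau$ in absolute value. Since the rows sum to 1, we have $\|A-\Psi\|=O(\tau)$, where $\Psi$ is the 0–1 matrix of some map of the states.

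Taking expectations in (6) at $t=1$, and using $\mathbb E_{\mathbb Q}\beta_1=\pi$, gives $\pi A\approx\pi$. So
$$\|\pi\Psi-\pi\|+\|P\Psi-\Psi P\|=O(\tau).$$
There are finitely many $\Psi$. Either $\tau$ is bounded below by a constant, in which case the theorem is trivial, or both terms vanish. In the latter case, $\pi\Psi=\pi$ makes $\Psi$ a permutation matrix. Then $P\Psi=\Psi P$ forces $\Psi=I$, as $P$ has no symmetry.

Now (6) gives $\beta_t\approx\alpha_t$ for $t\le m+1$. The $\mathbb P$-law of $(Z_t,O_{1:t})$ and the $\mathbb Q$-law of $(Z'_t,O_{1:t})$ differ by at most $\delta+\mathbb E_{\mathbb P}\mathrm{TV}(\alpha_t,\beta_t)$. Lemma 3 and $\delta\le\sqrt{2(\Delta_u+\Delta_v)}$ complete the proof. ∎

### D. Proof of Proposition 1

In case 1, encode by $\varphi_u$, decode by $p_u$, and let $R$ be the law of $Z$.

Case 2 uses the sufficiency argument of Blackwell (1953). Let $s_u(x)$ be the posterior of $Z_1$ given $X_1=x$. If $Y_1$ is an ideal conversion of $X_1$, then $s_v(Y_1)=\mathbb E[s_u(X_1)\mid Y_1]$, so $\mathbb E\|s_v\|^2\le\mathbb E\|s_u\|^2$. Conversion in the other direction gives equality, and hence $s_v(Y_1)=s_u(X_1)$ almost surely. The law of $(Z_1,s_u(X_1))$ is therefore the same for all speakers.

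Put $C_t=s_u(X_t)$, and let $R$ be the common law of $C$. Let $q_u$ be the law of $X_1$ given $s_u(X_1)$. Since $X_1$ and $Z_1$ are independent given $s_u(X_1)$, the law of $X$ given $C$ is $\prod_tq_u(\cdot\mid C_t)$. Thus $J_u=G_u$. ∎

### E. Proof of Thm. 3

Every nonatomic standard probability space is isomorphic to $[0,1]$. For either speaker we may therefore identify a frame, up to null sets, with $V_t=(Z_t,\zeta_t)$. Here the $\zeta_t$ are i.i.d. uniform on $[0,1]$ and independent of $Z$.

**Lemma 4.** *Let $r_0>\rho$. There exist:*

- *a symmetric set $\mathcal D$ of pairs of states, strictly containing the diagonal;*
- *a finite function $d$ on $\mathcal D$, zero on the diagonal and at least 1 elsewhere;*
- *a Markov kernel $Q$ on $\mathcal D$ such that $Q((z,z'),\cdot)$ couples $P_z$ and $P_{z'}$, and $Qd\le r_0d$.*

*Proof.* We use value iteration for Markovian couplings (cf. Moulos, 2021). Put $d_1(z,z')=\mathbf 1\{z\ne z'\}$ and
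$$d_{n+1}(z,z')=d_1(z,z')+r_0^{-1}W_{d_n}(P_z,P_{z'}).$$
These metrics increase to a limit $d$. Let $\mathcal D=\{d<\infty\}$.

Off the diagonal, $W_{d_n}(P_z,P_{z'})\ge r_0(d_n(z,z')-1)$. If $d$ were infinite at every such pair, (2) would give $\rho\ge r_0$. So $\mathcal D$ contains an off-diagonal pair.

For $(z,z')\in\mathcal D$, let $Q((z,z'),\cdot)$ be a limit point of the $d_n$-optimal couplings. Its $d_j$-cost is at most $r_0d(z,z')$ for each $j$. By monotone convergence, so is its $d$-cost. In particular it is supported on $\mathcal D$. ∎

**Part 1.** Choose $\rho<r_0<r_1<r$ and apply Lemma 4. Let $d_{\max}=\max_{\mathcal D}d$, and fix an off-diagonal pair $(z_0,z_1)\in\mathcal D$. Choose $0<\kappa<\min_{z,z'}P(z,z')$ with $4\kappa d_{\max}\le r_1-r_0$.

In each row of $Q$ indexed by a diagonal pair, remove mass $\kappa$ from each of $(z_0,z_0)$ and $(z_1,z_1)$. Add mass $\kappa$ to each of $(z_0,z_1)$ and $(z_1,z_0)$. The new kernel $\tilde Q$ still consists of couplings, and
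$$\tilde Qd\le r_0d+2\kappa d_{\max}.\tag{9}$$
A $\tilde Q$-chain started on the diagonal is thus off it, at any given time, with probability at most $2\kappa d_{\max}/(1-r_0)\le\frac12$. It leaves the diagonal with probability $2\kappa$ per step. So after any positive number of steps, it is off the diagonal with probability at least $\kappa$.

*An exact autoencoder with unbounded memory.* Speaker $u$ sets $C_1=(Z_1,Z_1)$. For $t\ge2$, the first coordinate of $C_t$ is $Z_t$. The second is drawn, using $\zeta_t$, from
$$\tilde Q\big(C_{t-1},(Z_t,\cdot)\big)\big/P(Z_{t-1},Z_t).$$
Then $C$ is a $\tilde Q$-chain, and we let $R$ be its law.

Given $(c_{t-1},c_t)$, let $z$ be the first coordinate of $c_t$. The decoder $q_u$ is $p_u(\cdot\mid z)$ conditioned on the set of frames that lead from $c_{t-1}$ to $c_t$. At $t=1$, or if that set is null, it is $p_u(\cdot\mid z)$. Multiplying densities gives $\mu_u(x)=R(c)q_u(x\mid c)$ at the code $c$ of $x$. Speaker $v$ does the same with the roles of the coordinates exchanged, and has the same $R$.

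*Truncation.* Take $a=m-1$ and $b=1$. Define the actual code $\hat C_t$ by running the same recursion from $(Z_s,Z_s)$ at time $s=\max(1,t-a)$.

The restarted chain and $C$ are both $\tilde Q$-chains in the filtration of the frames, and they stay together once they meet. Let $\Gamma$ be the sum of their $d$-values while they differ, and 0 afterwards. They share their first coordinate, so $\Gamma\ge1$ while they differ. By (9), each step multiplies $\mathbb E\Gamma$ by at most $r_0+4\kappa d_{\max}\le r_1$. Hence
$$\Pr(\hat C_{1:T}\ne C_{1:T})\le Td_{\max}r_1^a.$$

*Smoothing.* Put $\gamma=r_1^a/2$ and $\hat R=(1-\gamma)R+\gamma\,\mathrm{Unif}(\mathcal D^T)$. Framewise, put $\hat q_u=(1-\gamma)q_u+\gamma p_u(\cdot\mid z)$. The excess loss of the resulting causal convolutional autoencoder is
$$\Delta_u=\mathbb E\log\frac{\mu_u(X)}{\hat R(\hat C)\,\hat q_u(X\mid\hat C)}.$$
When $\hat C=C$, the logarithm is at most $-(T+1)\log(1-\gamma)\le2(T+1)\gamma$. In all cases it is at most $2T\log k+(T+1)\log(1/\gamma)$, since $\mu_u(X)\le\prod_tp_u(X_t\mid Z_t)$. Therefore
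$$\Delta_u=O(T^2m\,r_1^m)=O(T^2r^m),$$
and the same holds for $v$.

In conversion, $(Z_t,Z'_t)=\hat C_t$. For $t\ge2$ this is a $\tilde Q$-chain run for at least one step from the diagonal. So $\Pr(Z'_t\ne Z_t)\ge\kappa$.

**The pair code.** The remaining parts share one construction. Let $\Phi$ be a measure-preserving involution of $V_{1:T}$. Speaker $u$ encodes $C_t=(V_t,\Phi(V)_t)$ and decodes by reading the first entry. Speaker $v$ encodes $C_t=(\Phi(V)_t,V_t)$ and reads the second. The code laws agree and reconstruction is exact, so $\Delta_u=\Delta_v=0$. Conversion applies $\Phi$. The decoders are framewise, and the encoders need the same window as $\Phi$.

**Part 2.** We use the quantile construction of Hyvärinen & Pajunen (1999) along the time axis. Order the states and put
$$S_t=\sum_{z<Z_t}P(Z_{t-1},z)+P(Z_{t-1},Z_t)\,\zeta_t,$$
with $\pi$ in place of the row when $t=1$. The $S_t$ are i.i.d. uniform, and $S_{1:t}$ determines $V_{1:t}$.

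Cut $[0,1]$ into intervals $I_i$ at all partial sums of $\pi$ and of the rows of $P$. The sequence of intervals visited by $S$ determines $Z$. Split each $I_i$ into subintervals $I_{ij}$ of length $|I_i||I_j|$, and let $\sigma$ exchange $I_{ij}$ and $I_{ji}$ by translation. Then $\sigma$ is a measure-preserving involution, and the intervals containing $S_t$ and $\sigma(S_t)$ are independent.

Applying $\sigma$ to every $S_t$ defines a causal involution $\Phi$ whose output content is independent of $Z$. If the encoder sees its entire past, use the pair code. If the decoder does, let $u$ send $\sigma(S_t)$ and let $v$ send $S_t$. These encoders need two frames, both codes are i.i.d. uniform, and each decoder inverts its own encoder. Conversion is again $\Phi$.

**Part 3.** We use a marker construction in the spirit of Hedlund (1969). Split $\zeta_t$ into a fair bit $\chi_t$ and an independent uniform $\zeta'_t$. Call $t$ *marked* if $1<t<T$ and $(\chi_{t-1},\chi_t)=(0,1)$. Marked times are never adjacent. Given all the bits and the unmarked frames, the marked contents are independent, with laws
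$$\nu_t(z)\propto P(Z_{t-1},z)P(z,Z_{t+1}).$$

At a marked time, use the quantile map to identify $\zeta'_t$ with an independent pair $(Z^*_t,\zeta''_t)$, where $Z_t^*\sim\nu_t$ and $\zeta_t''$ is uniform. Let $\Phi$ exchange $Z_t$ and $Z^*_t$ at all marked times. This is a measure-preserving involution with window $t-1:t+1$. It changes each interior content symbol with probability
$$\kappa'=\tfrac14\,\mathbb E\Big[1-\sum_z\nu_t(z)^2\Big]>0.$$

If the encoder has lookahead, use the pair code. If the decoder has lookahead, delay the pair code by one frame and send a constant at $t=1$. The encoder is now causal with window $t-2:t$, and the two code laws still agree. For $t<T$, the decoder reads $V_t$ from $C_{t+1}$. At $t=T$, it samples from the true law of $V_T$ given $C_{1:T}$.

The code $C_{1:T}$ carries exactly $V_{1:T-1}$ and $\Phi(V)_{T-1}$. By the Markov property, the last law depends only on $V_{T-2}$, $V_{T-1}$ and $\Phi(V)_{T-1}$, all of which lie in $C_{T-1:T}$. The decoder is thus the exact conditional law of the speech given the code, so $\Delta_u=\Delta_v=0$. Conversion agrees with $\Phi$ before time $T$.

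**Part 4.** If $\psi$ is a symmetry, let $u$ send $\psi(Z_t)$ and let $v$ send $Z_t$. Each decodes with its corresponding emission law. The excess losses vanish, and $Z'_t=\psi(Z_t)$.

If $P_{z_0}=P_{z_1}$ with $z_0\ne z_1$, perform the exchange of Part 3, using $\zeta_t$, at every time with $Z_t\in\{z_0,z_1\}$. Take $\nu_t$ to be $P_{Z_{t-1}}$ conditioned on $\{z_0,z_1\}$, with $\pi$ in place of the row at $t=1$. Given the content with $z_0$ and $z_1$ identified, these symbols are independent with laws $\nu_t$, and the exchanges do not alter any $\nu_t$. So $\Phi$ is a measure-preserving involution with window $t-1:t$ that changes the content with positive probability. Use the pair code. ∎

### F. Proof of Thm. 4

We adapt the exponential moment argument of Barron & Cover (1991). Adding $\log\mu_u(x)$ to the loss of a sample $(u,x)$ does not change the empirical minimizer $\hat\theta$. The shifted loss is
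$$\ell_\theta(u,x)=\mathbb E_{C\sim e_u(\cdot\mid x)}\Big[-\log\frac{dG_u}{dJ_u}(x,C)\Big],$$
where the derivative is that of the absolutely continuous part. Its mean is $\mathbb E\Delta_U(\theta)$.

Let $D_\theta=\mathbb E\,h_U^2(\theta)$. Jensen's inequality gives
$$\mathbb Ee^{-\ell_\theta/2}\le\mathbb E_U\int\sqrt{dJ_U\,dG_U}=1-D_\theta/2\le e^{-D_\theta/2}.$$
By independence of the $N$ samples,
$$\mathbb E\max_{\theta\in\mathcal H}\exp\Big(\tfrac12\Big[ND_\theta-\sum_{i}\ell_\theta(U_i,X^{(i)})\Big]\Big)\le|\mathcal H|.$$
A second use of Jensen's inequality, together with the definition of $\hat\theta$, gives
$$N\,\mathbb ED_{\hat\theta}\le2\log|\mathcal H|+\mathbb E\sum_i\ell_{\hat\theta}(U_i,X^{(i)})\le2\log|\mathcal H|+N\min_\theta\mathbb E\Delta_U(\theta).$$
Apply Thm. 1 to the two new speakers with $h_u^2,h_v^2$ in place of $\Delta_u,\Delta_v$, as Appendix B permits, and take expectations. ∎
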